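# Minimax $\mathbb L^p$ rates for density estimation on Sobolev-Laguerre balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a density in a Sobolev-Laguerre ball of any real regularity $s>0$ and any fixed radius, under $\mathbb L^p$ loss, $1\le p\le\infty$. We find the values of $p$ for which uniformly consistent estimation is possible. For these values and direct observations, we obtain the exact order of the minimax risk, logarithmic factors included. The classical rate holds only between two critical values of $p$. Under $\beta(1,k)$ multiplicative noise, with $k$ a known integer, we obtain the minimax rate up to a power of $\log n$, using an estimator that needs only an upper bound on $s$.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a nonnegative variable with unknown density $f$. We observe $Y_j=X_jU_j$, where the $U_j$ are i.i.d., independent of the $X_j$, and have the $\beta(1,k)$ law for a known integer $k\ge1$. The value $k=0$ stands for direct observations, $Y_j=X_j$.

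Let $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$ be the Laguerre basis. For $s,D>0$, let $\mathcal F$ be the set of densities in
$$W^s(D)=\Big\{h\in\mathbb L^2(\mathbb R^+):\ \sum_{j\ge0}j^s\langle h,\varphi_j\rangle^2\le D\Big\}.$$
We study
$$\mathcal R_{n,k}=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_p,\qquad 1\le p\le\infty .$$

Laguerre estimators for this model were studied by Belomestny *et al.* (2016). For $k=0,1$, Comte and Genon-Catalot (2018) bounded their squared $\mathbb L^2$-risk by $n^{-2s/(2s+2k+1)}$, up to a constant, under moment conditions. Theorem 3.1 of Belomestny *et al.* (2017) is the matching lower bound for $k=0$, $p=2$ and integer $s$, and its proof takes $D$ large enough.

We extend that theorem to all $s$, $D$ and $p$, and we prove matching upper bounds, without moment conditions, whenever the risk tends to zero. The classical rate $n^{-s/(2s+1)}$ turns out to be one of three regimes. For instance, it is the rate in total variation if and only if $s>1+\sqrt2$, and it is never the rate for $p\ge4$. For $k\ge1$ we find the exponent of $n$, but not the exact logarithmic factor.

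We know of no earlier statistical minimax result on these balls for $p\ne2$. On Besov-type classes, changes of regime in $p$ were established by Donoho *et al.* (1996), Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014). For bounded densities on $\mathbb R$ with $s$ derivatives in $\mathbb L^2$, they occur at $p=2$ and $p=4s+2$. Both values are different here. Under multiplicative censoring, Abbaszadeh *et al.* (2013) give $\mathbb L^p$ upper bounds on Besov balls.

Several of our tools are borrowed. Level-dependent thresholds come from Donoho *et al.* (1996) and Delyon and Juditsky (1996). Thresholds based on an estimated variance come from Juditsky and Lambert-Lacroix (2004) and Reynaud-Bouret *et al.* (2011). Approximation with a step proportional to $\sqrt x$ is classical, see Ditzian and Totik (1987).

The estimators and their risk bounds are in Section 2, the lower bounds in Section 3, and the proofs in Section 4.

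## 2. Upper bounds

Throughout, $n$ is large enough, and the constants in $\lesssim$ and $\asymp$ depend neither on $n$ nor on $f\in\mathcal F$. Set
$$s_0=\min(s,1),\quad s_1=\max(s,1),\quad \gamma=\frac{s}{2s+1},\quad \theta=1-\frac2p,\quad \theta_-=-s_1\gamma,\quad\theta_+=s_0\gamma .$$
We shall see that $\mathcal R_{n,k}\to0$ if and only if
$$-s_1<\theta<s. \tag{2.1}$$
This always holds for $s>1$. For $s\le1$, it means $1<p<2/(1-s)$.

The letters $N,M\ge1$ and $r>0$ always denote integer powers of two. The *cells of level $N$* are the intervals
$$I=I_{N,i}=\big[i^2/N^2,\ (i+1)^2/N^2\big),\qquad i\ge0 .$$
Let $t_I$ be the increasing affine map of $I$ onto $[0,1)$, and let $H_I=(i+1)^k/|I|$.

Fix an integer $d>s$ and $\eta_0,\dots,\eta_{d-1}\in C_c^\infty(0,1)$ such that $\int t^j\eta_l(t)dt=\mathbf 1_{j=l}$ for $j,l<d$. With $\eta_{I,l}=|I|^{-1}\eta_l\circ t_I$, define on each cell $I$ of level $N\ge2$
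$$Q_Nf=\sum_{l<d}\langle f,\eta_{I,l}\rangle\,t_I^l,\qquad \hat Q_N=\sum_{l<d}\Big(\frac1{n\,k!}\sum_{j=1}^n(y^k\eta_{I,l})^{(k)}(Y_j)\Big)t_I^l .$$
Put $Q_1=\hat Q_1=0$, $\Delta_N=Q_{2N}f-Q_Nf$ and $\hat\Delta_N=\hat Q_{2N}-\hat Q_N$. Given thresholds $\tau_I$, let $\hat\Delta_N^\tau$ equal $\hat\Delta_N$ on the cells of level $N$ where $\sup_I|\hat\Delta_N|>2\tau_I$, and zero elsewhere.

The rate for direct observations is
$$\Psi_n=\begin{cases}
n^{-(s+s_0\theta)/(s+1)},&\theta<\theta_-,\\
n^{-\gamma}(\log n)^{\kappa_-},&\theta=\theta_-,\\
n^{-\gamma},&\theta_-<\theta<\theta_+,\\
n^{-\gamma}(\log n)^{\kappa_+},&\theta=\theta_+,\\
n^{-(s-\theta)/(s+s_1)},&\theta>\theta_+,\ s\ne1,\\
(\sqrt{\log n}/n)^{(1-\theta)/2},&\theta>\theta_+,\ s=1,
\end{cases}$$
with the following logarithmic exponents.

| | $s<1$ | $s=1$ | $s>1$ |
|---|---|---|---|
| $\kappa_-$ | $\gamma/2$ | $\gamma/2$ | $(s+1)\gamma/2$ |
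| $\kappa_+$ | $(1-s)\gamma/2$ | $\gamma$ | $\gamma/2$ |

**Proposition 2.1.** *Let $k=0$ and assume (2.1). There is an estimator $\hat f$, depending on $s$ and $p$ but not on $D$, such that*
$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_p\lesssim\Psi_n .$$
*For $p<\infty$, the same bound holds for $(\mathbb E_f\|\hat f-f\|_p^p)^{1/p}$.*

This estimator is built from the $\hat Q_N$ and $\hat\Delta_N^\tau$ in Section 4.2.

We turn to general $k$. For $k\ge1$, let
$$\begin{aligned}\alpha_k=\min\Big\{&\frac{s}{2s+2k+1},\ \frac{s-\theta}{s+s_1},\ \frac{s+s_0\theta}{s+1+2k(1+s_0)},\\ &\frac{s-\theta/2}{2s+2k},\ \frac{s}{s+s_0+4k-2},\ \frac{s+s_0\theta}{s+3s_0+4k-2}\Big\}.\end{aligned}\tag{2.2}$$
Let $\alpha_0$ be the minimum of the first three terms at $k=0$. Then $\alpha_k>0$ exactly when (2.1) holds.

Let $\bar n$ be the largest power of two not exceeding $n$, and let $n_I$ be the number of observations in $I$. Define
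$$\tilde f=\mathbf 1_{[0,\bar n^2)}\sum_{N<\bar n}\hat\Delta_N^{\tau},\qquad \tau_I=H_I\sqrt{n_I+1}\,\frac{(\log n)^2}{n}.$$
Once $d$ is fixed, this estimator does not involve $s$, $D$ or $p$.

**Proposition 2.2.** *Let $k\ge0$ and $0<s<d$, and assume (2.1). Then, for some constant $C$,*
$$\sup_{f\in\mathcal F}\mathbb E_f\|\tilde f-f\|_p\lesssim(\log n)^Cn^{-\alpha_k}.$$

## 3. Lower bounds

### 3.1. Where is estimation hardest?

The test densities of Belomestny *et al.* (2017) differ only on $[0,1]$. A Sobolev-Laguerre ball allows faster oscillations near the origin, and these dominate the risk for large $p$. It also allows mass far from the origin, which can dominate for small $p$. We therefore place perturbations on the blocks
$$B_r=[r^2,4r^2),$$
with $r$ depending on $n$. At $\theta=\theta_\pm$, about $\log n$ blocks are equally difficult, and we perturb them together.

### 3.2. Matching lower bounds

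**Theorem 3.1.** *Assume that $X_1,\dots,X_n$ are observed, and let $s>0$, $D>0$, $1\le p\le\infty$. If (2.1) holds, then $\mathcal R_{n,0}\gtrsim\Psi_n$, and therefore*
$$\mathcal R_{n,0}\asymp\Psi_n .$$
*If (2.1) fails, then $\mathcal R_{n,0}\gtrsim1$.*

By Jensen's inequality, the case $p=2$ contains the theorem of Belomestny *et al.* (2017). For $p=1$, we get
$$\mathcal R_{n,0}\asymp\begin{cases}n^{-(s-1)/(s+1)},&1<s<1+\sqrt2,\\ n^{1-\sqrt2}(\log n)^{1/\sqrt2},&s=1+\sqrt2,\\ n^{-s/(2s+1)},&s>1+\sqrt2.\end{cases}$$
For $p=\infty$ and $s>1$, the rate is $n^{-(s-1)/(2s)}$, without the logarithm usual in sup-norm estimation. The same order appears in recovery from Laguerre coefficients with a deterministic $\ell^2$ error of size $n^{-1/2}$, see Solodky and Volynets (2026).

**Theorem 3.2.** *Let $k\ge1$, $s>0$, $D>0$, $1\le p\le\infty$. Then $\mathcal R_{n,k}\gtrsim n^{-\alpha_k}$. Hence $\mathcal R_{n,k}\gtrsim1$ if (2.1) fails, while under (2.1),*
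$$n^{-\alpha_k}\lesssim\mathcal R_{n,k}\lesssim(\log n)^Cn^{-\alpha_k}.$$

For example, the exponent in total variation equals $s/(2s+2k+1)$ if and only if $s\ge k+1+\sqrt{k^2+4k+2}$.

## 4. Proofs

### 4.1. Approximation and stochastic error

Write $\|\cdot\|_{u,S}$ for the norm of $\mathbb L^u(S)$, and $\|h\|_{(s)}^2=\sum_j(2j+1)^s\langle h,\varphi_j\rangle^2$. For $f\in\mathcal F$, we have $\|f\|_{(s)}^2\le2+3^sD$. Let $\Pi_M$ be the projection on the $\varphi_j$ with $M^2\le2j+1<4M^2$, so that $\|h\|_{(s)}^2\asymp\sum_MM^{2s}\|\Pi_Mh\|_2^2$.

Cells of level $N$ have length at least $N^{-2}$. If $rN\ge1$, those in $[r^2,\infty)$ have length at least $r/N$, and $B_r$ consists of $rN$ cells of length at most $4r/N$. Each cell $I$ splits into two cells of the next level, both of length at least $|I|/4$. If $h$ is a polynomial of degree less than $d$ on each of them, equivalence of norms gives
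$$\|h\|_{u,I}\asymp|I|^{1/u}\sup_I|h|,\qquad1\le u\le\infty. \tag{4.1}$$
For cells $I$ of level $N$, the operators $Q_N$ are uniformly bounded on $\mathbb L^u(I)$. For $N\ge2$, they reproduce polynomials of degree less than $d$.

**Lemma 4.1.** *For $f\in\mathcal F$, the numbers*
$$c_N=N^s\big(\|f-Q_Nf\|_2+\|f-Q_{2N}f\|_2+\|f\|_{2,[N^2,\infty)}\big)$$
*satisfy $\sum_Nc_N^2\lesssim1$.*

**Proof of Lemma 4.1.** Let $\|P\|_{[l]}^2=\int_0^\infty P^2t^le^{-t}dt$. The generalized Laguerre polynomials $L_j^{(l)}$ are orthogonal for this norm, and
$$\|L_j^{(l)}\|_{[l]}^2=\frac{(j+l)!}{j!},\qquad (L_j^{(l)})'=-L_{j-1}^{(l+1)},\qquad L_j^{(l)}=L_j^{(l+1)}-L_{j-1}^{(l+1)}.$$
For $\deg P<m$, it follows that $\|P'\|_{[l+1]}\le\sqrt m\|P\|_{[l]}$ and $\|P\|_{[l+1]}\le2\sqrt{m+l}\,\|P\|_{[l]}$. By iteration and Leibniz's rule, $h=\Pi_Mf$ satisfies
$$\|x^{d/2}h\|_2+\|x^{d/2}h^{(d)}\|_2\lesssim M^d\|h\|_2 .$$
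On a cell $I=[a,b)$ of level $N$,
$$\inf_{\deg P<d}\|h-P\|_{2,I}^2\le\int_I\big((x-a)(b-x)\big)^d\,h^{(d)}(x)^2dx .$$
To see this, rescale to $[-1,1]$ and expand in orthonormal Legendre polynomials. For degrees $j\ge d$, their $d$-th derivatives are orthogonal for the weight $(1-t^2)^d$, with squared norms $(j+d)!/(j-d)!\ge1$.

Now $(x-a)(b-x)\le x(\sqrt b-\sqrt a)^2=x/N^2$. Therefore
$$\|h-Q_Nh\|_2+\|h\|_{2,[N^2,\infty)}\lesssim\min\{1,(M/N)^d\}\|h\|_2,$$
the case $N=1$ being trivial. Summing over $M$ gives
$$c_N\lesssim\sum_M\min\{(N/M)^s,(M/N)^{d-s}\}\,M^s\|\Pi_Mf\|_2 .$$
Young's convolution inequality ends the proof. □

For $r\le1$, let $b(r)$ equal $r^{s-1}$ if $s<1$, $(1+\log_2(1/r))^{1/2}$ if $s=1$, and $1$ if $s>1$. For $r\ge1$, let $b(r)=r^{-1-s_1}$.

**Lemma 4.2.** *Let $f\in\mathcal F$.*

*(i) If $p\ge2$ and $\theta<s$, then $\|f-Q_Nf\|_p\lesssim N^{\theta-s}$.*

*(ii) For all $r$, $\int_{B_r}f\lesssim r^2b(r)$. For $r\le1$, also $\int_0^{r^2}f\lesssim r^2b(r)$.*

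*(iii) Let $2\le u<\infty$ with $1/2-1/u<s$, and put $\beta_r=r^{-2/u}\|f\|_{u,B_r}$. Then $\|f\|_{u,[1,\infty)}\lesssim1$, and $\beta_r\lesssim b(r)$ for $r\le1$. If $s<1$, then $\sum_{r\le1}(\beta_r/b(r))^2\lesssim1$.*

**Proof of Lemma 4.2.** By Lemma 4.1, $f=\sum_N\Delta_N$ in $\mathbb L^2$. If $S$ is a union of cells of level $N$, each of length at least $w$, then (4.1) gives
$$\|\Delta_N\|_{u,S}\lesssim w^{1/u-1/2}N^{-s}c_N,\qquad 2\le u\le\infty. \tag{4.2}$$
Taking $w=N^{-2}$ and summing over levels proves (i). It also gives, for $r\le1$,
$$\|Q_{1/r}f\|_\infty\lesssim\sum_{N<1/r}N^{1-s}c_N\lesssim b(r),$$
where the Cauchy-Schwarz inequality is used if $s=1$. Hence
$$\int_0^{r^2}f\lesssim r^2b(r)+r\|f-Q_{1/r}f\|_2\lesssim r^2b(r).$$
For $r\ge1$, we have $\int_{B_r}f\lesssim\min(1,r^{1-s}c_r)$. This proves (ii).

Finally, let $r\le1$ and apply (4.2) to $N\ge1/r$, with $S=[r^2,\infty)$ and $w=r/N$. For $r=1$, this bounds $\|f\|_{u,[1,\infty)}$. In general,
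$$\beta_r\lesssim r^{s-1}\Big(\sum_{N<1/r}(rN)^{1-s}c_N+\sum_{N\ge1/r}(rN)^{1/2-1/u-s}c_N\Big)\lesssim b(r).$$
For $s<1$, the bracket is square summable in $r$ by Young's inequality. □

The density of $Y_1$ is $Tf$, where $T$ is the identity for $k=0$, and
$$Th(y)=k\int_y^\infty(x-y)^{k-1}x^{-k}h(x)\,dx\qquad\text{for }k\ge1.$$
The operator $T$ is positive and preserves integrals. For $G\in C_c^\infty(0,\infty)$, Taylor's formula gives the inversion identities (compare Belomestny *et al.* (2016))
$$T\big[(-x)^kG^{(k)}\big]=k!\,G,\qquad\mathbb E\,(y^kG)^{(k)}(Y_1)=k!\,\langle f,G\rangle. \tag{4.3}$$
For a cell $I$ of level $N$, put
$$\pi_I=\mathbb P(Y_1\in I),\qquad a_I=\sup_I|\Delta_N|,\qquad z_I=\sup_I\big(|\hat Q_N-Q_Nf|+|\hat\Delta_N-\Delta_N|\big).$$

**Lemma 4.3.** *We have $a_I\lesssim H_I\pi_I$ and, for each $q\ge2$,*
$$\mathbb Ez_I^q\lesssim(H_I/n)^q\big((n\pi_I)^{q/2}+n\pi_I\big). \tag{4.4}$$
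*Moreover,*
$$\sup_I|\hat\Delta_N^\tau-\Delta_N|\le3\min(a_I,\tau_I)+3z_I\mathbf 1_{z_I>\tau_I}. \tag{4.5}$$

**Proof of Lemma 4.3.** On $I$, the estimators $\hat Q_N$ and $\hat\Delta_N$ are combinations, with bounded coefficients, of at most $3d$ empirical means. These means are unbiased by (4.3). Since $y/|I|\le i+1$ on $I_{N,i}$, their summands are $O(H_I)\mathbf 1_I(Y_j)$. This gives the bound on $a_I$, and (4.4) is Rosenthal's inequality.

If the cell is discarded, the error is $a_I\le2\tau_I+z_I$. If it is kept, the error is at most $z_I$, and $z_I\le\tau_I$ forces $a_I>\tau_I$. Both cases give (4.5). □

### 4.2. Proof of Proposition 2.1

Let $N_*$ be the largest power of two with $N_*^{2s}b(1/N_*)\le n$. Thus $N_*\asymp n^{1/(s+s_1)}$ if $s\ne1$, and $N_*^2\asymp n/\sqrt{\log n}$ if $s=1$. In all cases, $n\ge N_*^{1+s_0}$.

*Step 1: common bounds for $2\le p<\infty$.* Split $\mathbb R^+$ into $I_*=[0,N_*^{-2})$ and the sets $B'_r$, $1/N_*\le r\le1$, where $B'_r=B_r$ for $r<1$ and $B_1'=[1,\infty)$. Set
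$$\omega_r=\frac1{1+\log_2\min(1/r,\,rN_*)}\ \text{ if }\theta=\theta_+,\qquad\omega_r=1\ \text{ otherwise}.$$
Note that $\omega_r\gtrsim(rN_*)^{-\epsilon}$ for every $\epsilon>0$. Let $b_r=\omega_r^\lambda b(r)$, with $\lambda=1/2$ if $s<1$ and $\lambda=0$ if $s\ge1$. Then
$$N_*/(nr)\le r^{s_0-1}(rN_*)^{-s_0}\lesssim b_r .$$

Let $q\ge4$ satisfy $1-2/q<s+1/2$. Take $\beta_r$ from Lemma 4.2 with $u=q/2$, and put $\ell_r=1+\beta_r/b_r$. By Hölder's inequality, $\int_{B'_r}f^v\lesssim r^2(\ell_rb_r)^v$ for $1\le v\le q/2$. For $2\le q'\le q$ and cells of level $N\in[1/r,N_*]$, (4.4) and Jensen's inequality now give
$$\sum_{I\subset B'_r}|I|\,\mathbb Ez_I^{q'}\lesssim\Big(\frac N{nr}\Big)^{q'/2}\int_{B'_r}f^{q'/2}+\Big(\frac N{nr}\Big)^{q'-1}\int_{B'_r}f\lesssim r^2\Big(\frac{\ell_rb_rN}{nr}\Big)^{q'/2}. \tag{4.6}$$

On $I_*$, we always take $\hat f=\hat Q_{N_*}$. We have $n\pi_{I_*}\lesssim nN_*^{-2}b(1/N_*)$, and this last quantity is at least $1$. So (4.4) and Lemma 4.2(i) yield
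$$\big(\mathbb E\|\hat f-Q_{N_*}f\|_{p,I_*}^p\big)^{1/p}+\|f-Q_{N_*}f\|_p\lesssim N_*^{\theta-s}. \tag{4.7}$$

*Step 2: $p>4$.* Here $\theta>1/2>\theta_+$, so $\Psi_n\asymp N_*^{\theta-s}$ and $\ell_r\lesssim1$. Take $\hat f=\hat Q_{N_*}$ everywhere. If $p<\infty$, then (4.6) with $q'=q=p$ bounds the stochastic error on $B'_r$ by a constant times
$$r^{2/p}\big(b(r)N_*/(nr)\big)^{1/2}\le N_*^{\theta-s}(rN_*)^{1/2-\theta}.$$
Sum this geometric series and add (4.7). If $p=\infty$, use the bound just obtained for $p=6$, together with
$$\|\hat Q_{N_*}-Q_{N_*}f\|_\infty\lesssim N_*^{1/3}\|\hat Q_{N_*}-Q_{N_*}f\|_6,$$
which follows from (4.1). The bias is covered by Lemma 4.2(i).

*Step 3: $2\le p\le4$.* Since $\theta\le1/2$ and $\theta<s$, we have $\theta<\min(2\gamma,s)$. So we can choose $q>4$ with
$$\theta/(2\gamma)<1-2/q<s+1/2. \tag{4.8}$$
When $s<1$ and $\theta=\theta_+$, we take $q=4$ instead, which also satisfies (4.8). In both cases $q>p$.

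Choose $N_r\in[1/r,N_*]$ with $N_r^{2s+1}\asymp n\omega_r/(rb_r)$. This is possible because $1\le b(1/N_*)/b(r)\le rN_*$ and $(rN_*)^{-2s}\lesssim\omega_r\le1$. Put
$$\sigma_r=\omega_r^{1/2}r^{-1}N_r^{-s}\asymp\big(b_rN_r/(nr)\big)^{1/2},\qquad\mu=\frac{2s+q/2}{q-2}.$$
On $B_r'$, define
$$\hat f=\hat Q_{N_r}+\sum_{N_r\le N<N_*}\hat\Delta_N^\tau,\qquad\tau=\sigma_r(N/N_r)^\mu .$$

Let $e_r=\sum_NN^{2s}\|f-Q_Nf\|^2_{2,B'_r}$. Then $\sum_re_r\lesssim1$, and $\sum_{I\subset B'_r}|I|a_I^2\lesssim e_rN^{-2s}$ at level $N$. By (4.5) and (4.6),
$$\begin{aligned}\mathbb E\|\hat\Delta_N^\tau-\Delta_N\|_{p,B'_r}^p&\lesssim\tau^{p-2}\sum_{I\subset B'_r}|I|a_I^2+\tau^{p-q}\sum_{I\subset B'_r}|I|\,\mathbb Ez_I^q\\&\lesssim r^2\sigma_r^p\big(e_r/\omega_r+\ell_r^{q/2}\big)(N/N_r)^{\mu(p-2)-2s}.\end{aligned}$$
The last exponent equals $p\{(s+1/2)\theta/(1-2/q)-s\}$, which is negative by (4.8). Sum over $N$ by Minkowski's inequality, and bound $\hat Q_{N_r}-Q_{N_r}f$ by (4.6) with $q'=p$. We obtain
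$$\mathbb E\|\hat f-f\|_p^p\lesssim\sum_{1/N_*\le r\le1}\rho_r^p\big(e_r/\omega_r+\ell_r^{q/2}\big), \tag{4.9}$$
where
$$\rho_r=r^{2/p}\sigma_r\asymp n^{-\gamma}\omega_r^\nu\,r^{\gamma-\theta}b(r)^\gamma,\qquad\nu=\tfrac12-(1-\lambda)\gamma .$$
The contribution of (4.7) is included in (4.9), since $\rho_{1/N_*}\asymp N_*^{\theta-s}$. Also, $r^{\gamma-\theta}b(r)^\gamma$ equals $r^{\theta_+-\theta}$, with an extra factor $(1+\log_2(1/r))^{\gamma/2}$ if $s=1$.

If $\theta\ne\theta_+$, the bracket in (4.9) is bounded. The sum is then of order $\rho_1^p\asymp n^{-\gamma p}$ for $\theta<\theta_+$, and of order $\rho_{1/N_*}^p$ for $\theta>\theta_+$. Both are of order $\Psi_n^p$.

If $\theta=\theta_+$, the bracket is $\lesssim1+e'_r/\omega_r$ with $\sum_re'_r\lesssim1$. For $s<1$, this uses $q=4$ and the last assertion of Lemma 4.2. The number $1/p-\nu$ equals $(1-s)\gamma/2$ for $s<1$ and $\gamma/2$ for $s\ge1$. Hence $0<\nu p<1$, and
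$$\sum_r\omega_r^{\nu p}(1+e'_r/\omega_r)\lesssim(\log n)^{1-\nu p}.$$
With the extra factor for $s=1$, this gives the exponent $\kappa_+$.

*Step 4: $1\le p<2$.* On $[0,1)$, use the estimator built for $p=2$. It contributes $O(n^{-\gamma})$. Choose powers of two
$$M_*\asymp n^{1/(s+1)},\qquad r_*\asymp M_*^{s_0}.$$
They satisfy $M_*^{-s-s_0\theta}\asymp n^{-\gamma}r_*^{\theta_--\theta}\lesssim\Psi_n$.

Consider first $J=[r_*^2,\infty)$. If $s>1$, take $\hat f=0$ on $J$. Hölder's inequality on each block and Lemma 4.1 give
$$\|f\|_{p,[r^2,\infty)}\lesssim r^{-s-\theta},\qquad r\ge1. \tag{4.10}$$
If $s\le1$, take $\hat f=\hat Q_{M_*}$ on $J$. Then $\|\hat f-f\|_{1,J}\lesssim1$ surely, and
$$\mathbb E\|\hat f-f\|_{2,J}^2\lesssim M_*^{-2s}+M_*/(nr_*)\lesssim M_*^{-2s}.$$
We then use $\|h\|_p\le\|h\|_1^{-\theta}\|h\|_2^{1+\theta}$. In both cases, $J$ contributes $O(M_*^{-s-s_0\theta})$.

It remains to treat $B_r$ for $1\le r<r_*$. Let $\Lambda=\sqrt{\log n}$ if $s>1$ and $\theta=\theta_-$, and let $\Lambda=1$ otherwise. On $B_r$, take $\hat f=\hat Q_{N_r}$ with $N_r^{2s+1}\asymp nr^{s_1}/\Lambda$. By (4.4),
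$$\mathbb E\|\hat f-f\|_{2,B_r}^2\lesssim N_r^{-2s}w_r,\qquad w_r=\sum_NN^{2s}\|f-Q_Nf\|^2_{2,B_r}+\frac{r^{s_1-1}}\Lambda\int_{B_r}f .$$
Hölder's inequality gives
$$\mathbb E\|\hat f-f\|_{p,[1,r_*^2)}^p\lesssim(\Lambda/n)^{\gamma p}\sum_{1\le r<r_*}r^{(\theta_--\theta)p}w_r^{p/2}.$$
We always have $w_r\lesssim1$, which settles the case $\theta\ne\theta_-$.

If $\theta=\theta_-$, then $\sum_{1\le r<r_*}w_r\lesssim1$. This follows from $\int f=1$ when $s\le1$, and from $\int_{B_r}f\lesssim r^{1-s}c_r$ and the Cauchy-Schwarz inequality when $s>1$. Thus $\sum w_r^{p/2}\lesssim(\log n)^{1-p/2}$, and the risk is $\lesssim(\Lambda/n)^\gamma(\log n)^{-\theta/2}=\Psi_n$. □

### 4.3. Proof of Proposition 2.2

We first describe $\alpha_k$ as a minimum over the polygon
$$\mathcal P=\{(\xi,v):\ |\xi|\le1,\ \ \xi-1\le v\le2\min(\xi,s)\}.$$
Define on $\mathcal P$
$$\begin{aligned}\Gamma_0&=2s+1+\tfrac12\min(s_0v,-s_1v),\\ \Gamma_k&=2s+2k+1+v+(2k-1)\xi-\max\{(1-s_0)\xi,(1+s_1)\xi\},\qquad k\ge1.\end{aligned}$$
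Then $\Gamma_k>0$ on $\mathcal P$, and
$$\alpha_k=\min_{\mathcal P}\frac{s+\theta v/2}{\Gamma_k(\xi,v)}. \tag{4.11}$$
Indeed, for $k\ge1$, $\Gamma_k$ is affine on each of $\mathcal P\cap\{\xi\le0\}$ and $\mathcal P\cap\{\xi\ge0\}$. So it suffices to inspect their vertices
$$(0,0),\quad(-1,-2),\quad(s_0,2s_0),\quad(0,-1),\quad(1,0),\quad(1,2s_0),$$
which give the six terms of (2.2) in order. For $k=0$, it suffices to inspect $v=0,-2,2s_0$.

In this proof, $\preceq$ denotes an inequality up to a constant times a power of $\log n$. Put $g_r=\min(r^{s_0-1},r^{-1-s_1})$. Then $g_r\le b(r)$, and $b(r)\preceq g_r$ for $r\ge1/n$.

*Truncation.* Let $\bar f=\mathbf 1_{[0,\bar n^2)}Q_{\bar n}f$. If $p\ge2$, then $\|f-\bar f\|_p\lesssim n^{\theta-s}$. This follows from Lemma 4.2(i) and
$$\|Q_{\bar n}f\|_{p,[\bar n^2,\infty)}\lesssim\|f\|_{2,[\bar n^2,\infty)}\lesssim n^{-s},$$
the cells involved having length at least $1$. If $p<2$, then $\|f-\bar f\|_p\lesssim n^{-s-s_0\theta}$. This follows by interpolation between $\mathbb L^1$ and $\mathbb L^2$ for $s\le1$, and from Hölder's inequality and (4.10) for $s>1$. In all cases, $\|f-\bar f\|_p\lesssim n^{-\alpha_k}$.

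*Reduction to a deterministic bound.* At most $n^2$ cells are thresholded. Let $L=(\log n)^{3/2}$. By Bernstein's inequality, outside an event of probability $O(n^2e^{-L})$, all these cells satisfy
$$z_I\lesssim H_I\big(\sqrt{n\pi_IL}+L\big)/n,\qquad n_I+L\asymp n\pi_I+L .$$
The exceptional event is negligible, since $\|\tilde f-\bar f\|_p$ is surely bounded by a power of $n$. Outside it, $z_I\le\tau_I\preceq H_I(\sqrt{n\pi_I}+1)/n$. By Lemma 4.3, $\min(a_I,H_I/n)\le\sqrt{a_IH_I/n}\lesssim H_I\sqrt{\pi_I/n}$. So (4.5) gives
$$\sup_I|\hat\Delta_N^\tau-\Delta_N|\preceq m_I:=\min\big(a_I,H_I\sqrt{\pi_I/n}\big).$$

At each level $N<\bar n$, group the cells according to the block $B_r$ containing them. The cell $I_{N,0}$ forms its own group, with $r=1/N$. There are $O(\log^2n)$ groups. In each of them, $|I|\asymp r/N$ and $H_I\asymp(rN)^kN/r$.

Fix a group and order its values $m_I$ decreasingly. Let $a>0$ be the $j$-th value, let $S$ be the union of the first $j$ cells, and put $V=jr/N\asymp|S|$. It is enough to prove
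$$aV^{1/p}\preceq n^{-\alpha_k}. \tag{4.12}$$
Indeed, for $p<\infty$ this implies $\sum|I|m_I^p\preceq n^{-p\alpha_k}\sum_{j\le n^2}1/j$ over the group. For $p=\infty$, take $j=1$.

*Proof of (4.12).* We have $r/N\le V\le r^2$. By (4.1), Lemma 4.1 and the local boundedness of $Q_N$,
$$a^2V\lesssim\|\Delta_N\|_{2,S}^2\lesssim\max(N,r)^{-2s},\qquad aV\lesssim\|\Delta_N\|_1\lesssim1 .$$
Set $K=C_0(a^2V)^{-1/(2s)}$. For a large constant $C_0$, these bounds give $K\ge2\max(N,r)$ and $V\le K^{2s}$. Hence $r=K^\xi$ and $V=K^v$ with $(\xi,v)\in\mathcal P$. By (4.11),
$$aV^{1/p}\asymp K^{-s-\theta v/2}\le K^{-\alpha_k\Gamma_k}.$$
So we need only show that $n\preceq K^{\Gamma_k}$. Summing $na^2\le H_I^2\pi_I$ over the cells of $S$ yields
$$n\lesssim K^{2s+1}(rK)^{2k}\,\mathbb P(Y_1\in S)/r. \tag{4.13}$$

Let $k\ge1$. Since $Tf(y)\le k\int_y^\infty f(x)x^{-1}dx$, Lemma 4.2(ii) gives $Tf\lesssim\sum_{r'\ge r}b(r')$ on $B_r$. Therefore $\mathbb P(Y_1\in S)\preceq g_rV$. For $S=I_{N,0}$, the same bound follows by summing over the blocks contained in $S$. Then (4.13) reads $n\preceq K^{\Gamma_k}$.

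Let $k=0$. If $V\ge1$, then $r\ge1$, and Lemma 4.2(ii) gives $r^{-1}\int_Sf\lesssim r^{-s_1}\le V^{-s_1/2}$. If $V<1$, we use $\|f\|_{2,B_r}\preceq r^{s_0}$, which follows from Lemma 4.2(iii). This gives
$$r^{-1}\int_Sf\preceq V^{1/2}r^{s_0-1}\le V^{s_0/2}.$$
For $S=I_{N,0}$, the same bound follows from Lemma 4.2(ii). Again, (4.13) gives $n\preceq K^{\Gamma_0}$. □

### 4.4. Test densities

The next lemma is a version of Assouad's argument, see Tsybakov (2009), Chapter 2.

**Lemma 4.4.** *Let $F\ge0$, and let $h_1,\dots,h_J$ be nonzero bounded functions with disjoint compact supports and zero integrals. Assume that, uniformly in $n$, $j$ and $\varepsilon\in\{0,1\}^J$,*
$$\int F+\|F\|_{(s)}+\Big\|\sum_j\varepsilon_jh_j\Big\|_{(s)}\lesssim1,\qquad|h_j|\lesssim F,\qquad n\int\frac{(Th_j)^2}{TF}\lesssim1 .$$
*Then $\mathcal R_{n,k}\gtrsim\|\sum_jh_j\|_p$.*

**Proof of Lemma 4.4.** Set
$$f_\varepsilon(x)=\Big(1-\delta\int F\Big)e^{-x}+\delta F(x)+\delta^2\sum_j\varepsilon_jh_j(x).$$
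The first term is a multiple of $\varphi_0$, which has weight zero in the definition of $W^s(D)$. So, for a small constant $\delta$, we have $f_\varepsilon\in\mathcal F$ and $f_\varepsilon\ge\delta F/2$.

Suppose that $\varepsilon$ and $\varepsilon'$ differ only at $j$. For small $\delta$,
$$\chi^2(Tf_\varepsilon,Tf_{\varepsilon'})\le2\delta^3\int(Th_j)^2/TF\le1/(2n).$$
The $\chi^2$ divergence between the laws of the $n$-samples is then at most $e^{1/2}-1<1$, and their total variation distance is at most $1/2$. Under the uniform prior on $\varepsilon$, any estimator of $\varepsilon_j$ therefore errs with probability at least $1/4$.

Given $\hat f$, let $\hat\varepsilon_j$ select the nearer of the two candidates in $\mathbb L^p(\operatorname{supp}h_j)$. Put $h=\sum_jh_j$ and $w_j=\|h_j\|_p^p/\|h\|_p^p$, so that $\sum_jw_j=1$. For $p<\infty$,
$$\|\hat f-f_\varepsilon\|_p\ge\tfrac12\|h\|_p\Big(\sum_jw_j\mathbf 1_{\hat\varepsilon_j\ne\varepsilon_j}\Big)^{1/p}\ge\tfrac12\|h\|_p\sum_jw_j\mathbf 1_{\hat\varepsilon_j\ne\varepsilon_j}.$$
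The average risk is thus at least $\|h\|_p/8$. For $p=\infty$, use only an index maximizing $\|h_j\|_\infty$. □

Fix a nonnegative $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,5]$, and put $\chi_r(x)=\chi(x/r^2)$ for $x\ge0$. Fix a nonzero $G\in C_c^\infty(0,1)$ with zero integral, and a nonnegative $\phi\in C_c^\infty(0,1)$ equal to $1$ on its support. For $I=I_{N,i}$ with $i\ge1$, let
$$\phi_I=\phi\circ t_I,\qquad\psi_I(x)=\frac1{k!}\Big(\frac{-x}{(i+1)|I|}\Big)^kG^{(k)}(t_I(x)).$$
On $I$, the ratio $x/((i+1)|I|)$ is affine with values in $[1/6,1]$. Together with (4.3), this gives
$$|\psi_I|\lesssim\phi_I,\quad\|\psi_I\|_p\asymp|I|^{1/p},\quad T\psi_I=(i+1)^{-k}G\circ t_I,\quad\int\psi_I=0. \tag{4.14}$$

**Lemma 4.5.** *For finite sums,*
$$\Big\|\sum_r\zeta_r\chi_r\Big\|_{(s)}^2\lesssim\sum_r\zeta_r^2r^2\max(r,1/r)^{2s},\qquad\Big\|\sum_I\zeta_I\psi_I\Big\|_{(s)}^2\lesssim\sum_I\zeta_I^2|I|N_I^{2s}.$$
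*In the second bound, the cells are disjoint, $I$ has level $N_I$, and $I\subset[N_I^{-2},4N_I^2)$. That bound also holds with $\phi_I$ in place of $\psi_I$.*

**Proof of Lemma 4.5.** The operator $Ah=-(xh')'+xh$ satisfies $A\varphi_j=(2j+1)\varphi_j$. For smooth $h$ with compact support in $[0,\infty)$, integration by parts gives $\langle Ah,\varphi_j\rangle=(2j+1)\langle h,\varphi_j\rangle$. In the variable $t=(x-x_0)/w$,
$$A=-(x_0w^{-2}+tw^{-1})\partial_t^2-w^{-1}\partial_t+x_0+wt .$$
For $\chi_r$, take $x_0=0$, $w=r^2$ and $N=\max(r,1/r)$. For $\psi_I$ or $\phi_I$, take $t=t_I$ and $N=N_I$. In each case, $x_0w^{-2}$, $w^{-1}$, $x_0$ and $w$ are $O(N^2)$. In the variable $t$, the functions have uniformly bounded supports and derivatives. Applying $A^d$ therefore gives a function that is $O(N^{2d})$, without enlarging the support.

Let $h_N$ collect the terms with a given $N$. These terms have disjoint supports, or there are at most two of them. Hence $\|h_N\|_2+N^{-2d}\|A^dh_N\|_2\lesssim v_N$, where $\sum_NN^{2s}v_N^2$ is the right-hand side of the claimed bound. It follows that
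$$M^s\|\Pi_Mh_N\|_2\lesssim\min\{(M/N)^s,(N/M)^{2d-s}\}\,N^sv_N .$$
Sum over $N$ and apply Young's inequality. □

Define $F_r=b(r)\chi_r$ if $r\ge1$ or $s<1$. For $r<1$, let $F_r=\chi_1$ if $s>1$, and $F_r=b(r)^{-1}\sum_{r\le r'\le1}\chi_{r'}$ if $s=1$. By Lemma 4.5, in every case,
$$F_r\ge b(r)\ \text{ on }[0,5r^2],\qquad\int F_r+\|F_r\|_{(s)}\lesssim1. \tag{4.15}$$

### 4.5. Proof of Theorem 3.1

Consider a set $\mathcal S$ of $m$ values of $r$, positive numbers $b_r$, and a function $F\ge0$ with $\int F+\|F\|_{(s)}\lesssim1$ and $F\ge b_r$ on $B_r$ for $r\in\mathcal S$. Suppose that we can choose levels $N_r$ such that
$$N_r^{2s+1}\asymp\frac n{mrb_r},\qquad N_r\ge\max(r,1/r),\qquad\sigma_r:=m^{-1/2}r^{-1}N_r^{-s}\lesssim b_r. \tag{4.16}$$
Take as perturbations the functions $\sigma_r\psi_I$, where $r\in\mathcal S$ and $I\subset B_r$ has level $N_r$. We have
$$\sum_{r\in\mathcal S}\sigma_r^2r^2N_r^{2s}=1,\qquad n\sigma_r^2|I|/b_r\asymp1 .$$
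By (4.14) and Lemma 4.5, the assumptions of Lemma 4.4 hold. Thus
$$\mathcal R_{n,0}\gtrsim\big\|(r^{2/p}\sigma_r)_{r\in\mathcal S}\big\|_{\ell^p}\asymp n^{-\gamma}m^{\gamma-1/2}\big\|(r^{\gamma-\theta}b_r^\gamma)_{r\in\mathcal S}\big\|_{\ell^p}. \tag{4.17}$$

*One block.* Take $m=1$, $F=F_r$ and $b_r=b(r)$. With $N_*$, $M_*$ and $r_*$ as in Section 4.2, the following three choices satisfy (4.16).

| $r$ | order of $N_r$ | order of $\sigma_r$ | lower bound |
|---|---|---|---|
| $1$ | $n^{1/(2s+1)}$ | $n^{-\gamma}$ | $n^{-\gamma}$ |
| $r_*$ | $M_*$ | $r_*^{-1-s_1}$ | $M_*^{-s-s_0\theta}$ |
| $1/N_*$ | $N_*$ | $N_*^{1-s}$ | $N_*^{\theta-s}$ |

This proves the lower bound for $\theta\ne\theta_\pm$. Condition (2.1) has not been used. If it fails, one of the last two bounds is at least $1$.

*The critical cases.* Let $\mathcal S$ consist of the powers of two in $[n^\epsilon,n^{2\epsilon}]$ if $\theta=\theta_-$, and in $[n^{-2\epsilon},n^{-\epsilon}]$ if $\theta=\theta_+$. Then $m\asymp\log n$. With $\bar r=\max\mathcal S$, choose $w$, $F$ and $b_r$ as follows.

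| case | $w$ | $F$ | $b_r$ |
|---|---|---|---|
| $\theta=\theta_-$, $s\le1$ | $m^{-1}$ | $w\sum_{r\in\mathcal S}F_r$ | $wb(r)$ |
| $\theta=\theta_-$, $s>1$ | $m^{-1/2}$ | $w\sum_{r\in\mathcal S}F_r$ | $wb(r)$ |
| $\theta=\theta_+$, $s<1$ | $m^{-1/2}$ | $w\sum_{r\in\mathcal S}F_r$ | $wb(r)$ |
| $\theta=\theta_+$, $s\ge1$ | $b(\bar r)$ | $F_{\bar r}$ | $w$ |

In the first three rows, Lemma 4.5 gives $\|F\|_{(s)}^2\lesssim w^2m\le1$, and $\int F\lesssim w\sum_{r\in\mathcal S}r^2b(r)\lesssim1$. The last row is covered by (4.15). There, $w\asymp m^{1/2}$ if $s=1$, and $w=1$ if $s>1$.

In all rows, $b_r=n^{O(\epsilon)}$, $N_r=n^{1/(2s+1)+O(\epsilon)}$ and $\sigma_r=n^{-\gamma+O(\epsilon)}$. So (4.16) holds for a small fixed $\epsilon$. Moreover, $r^{\gamma-\theta}b_r^\gamma=w^\gamma$, and (4.17) becomes
$$\mathcal R_{n,0}\gtrsim n^{-\gamma}m^{\gamma-\theta/2}w^\gamma\asymp n^{-\gamma}(\log n)^{\kappa_\pm}.$$
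The upper bound is Proposition 2.1. □

### 4.6. Proof of Theorem 3.2

Identity (4.11) does not require (2.1). Let $(\xi,v)\in\mathcal P$ attain its minimum, and write $\Gamma=\Gamma_k(\xi,v)$. Choose $N\asymp n^{1/\Gamma}$ and $r\asymp N^\xi$, with $N\ge\max(r,1/r)$.

Since $0\le1+v-\xi\le1+\xi$, we can select a nonempty family of cells of level $N$ in $B_r$ whose cardinality is of order $N^{1+v-\xi}$. Their total length is $V\asymp N^v$. For these cells, set
$$a=V^{-1/2}N^{-s},\qquad h_I=a\psi_I,\qquad F=F_r+a\sum_I\phi_I .$$

We check the assumptions of Lemma 4.4. The norm conditions follow from Lemma 4.5 and (4.15), and $|h_I|\lesssim F$ by (4.14). Since $v\le2s$, we have $\int F\lesssim1+aV\lesssim1$. For $y\in B_r$,
$$TF(y)\ge k\,b(r)\int_{4r^2}^{5r^2}(x-4r^2)^{k-1}x^{-k}dx\gtrsim g_r .$$
Hence, by (4.14),
$$n\int\frac{(Th_I)^2}{TF}\lesssim\frac{n\,a^2\,r}{(rN)^{2k}Ng_r}\asymp\frac n{N^\Gamma}\asymp1 .$$
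Lemma 4.4 now gives
$$\mathcal R_{n,k}\gtrsim aV^{1/p}\asymp N^{-s-\theta v/2}\asymp n^{-\alpha_k}.$$
The upper bound is Proposition 2.2. □

## References

[1] Abbaszadeh, M., Chesneau, C. and Doosti, H. (2013) Multiplicative censoring: estimation of a density and its derivatives under the $L_p$-risk. *REVSTAT* **11**, 255-276.

[2] Belomestny, D., Comte, F. and Genon-Catalot, V. (2016) Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Stat.* **10**, 3114-3152.

[3] Belomestny, D., Comte, F. and Genon-Catalot, V. (2017) Correction to: Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Stat.* **11**, 4845-4850.

[4] Comte, F. and Genon-Catalot, V. (2018) Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.* **47**, 273-296.

[5] Delyon, B. and Juditsky, A. (1996) On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215-228.

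[6] Ditzian, Z. and Totik, V. (1987) Moduli of smoothness. Springer, New York.

[7] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996) Density estimation by wavelet thresholding. *Ann. Statist.* **24**, 508-539.

[8] Goldenshluger, A. and Lepski, O. (2014) On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159**, 479-543.

[9] Juditsky, A. and Lambert-Lacroix, S. (2004) On minimax density estimation on $\mathbb R$. *Bernoulli* **10**, 187-220.

[10] Reynaud-Bouret, P., Rivoirard, V. and Tuleau-Malot, C. (2011) Adaptive density estimation: a curse of support? *J. Statist. Plann. Inference* **141**, 115-139.

[11] Solodky, S. G. and Volynets, Y. A. (2026) Regularized summation of Fourier-Laguerre series in the weighted sup-norm. Preprint arXiv:2608.20493.

[12] Tsybakov, A. B. (2009) Introduction to nonparametric estimation. Springer, New York.
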